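# Learning a Hidden Graph with Small Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a hidden graph when a query names at most $k$ vertices and is answered by the number of edges among them. Grebinski and Kucherov [10] introduced this model for Hamiltonian cycles, and Shih [16] asked how to learn a general graph in it. We prove that, for graphs with $n$ vertices and at most $m$ edges, the optimal number of queries for every $k$ is
$$\Theta\left(\frac{n^2}{k^2}+\frac{m\log(n^2/m)}{\log\min\{k,m\}}\right).$$
For every query budget of at least this order, we also determine the number of rounds up to a constant factor. For example, a graph with $n$ edges can be learned with $O(n)$ queries on $\sqrt n$ vertices each, and this takes $\Theta(\log\log n)$ rounds. Our algorithm is deterministic, and the lower bounds allow randomization. The results also hold for coin weighing and for uniform hypergraphs of any fixed rank.

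# Chapter 1. Introduction

## 1.1. Motivation

Hidden graphs arise when the gaps in a sequenced genome are closed by multiplex PCR. The vertices are primers, and two primers are adjacent if they react. An experiment places several primers in one tube, and we want to identify the reacting pairs with few experiments and few successive rounds.

Two features of an experiment affect its value. It may report the number of reactions, which is more informative than reporting whether one occurred. On the other hand, a tube works with only a limited number of primers.

These features conflict. Counting saves experiments when a tube contains many reactions, while a small tube usually contains few. Our goal is to find out how much of the saving survives. We show that all of it does, apart from two evident costs: every pair must be tested, and a small tube has a limited range of outcomes.

## 1.2. Mathematical formulation

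Let $G=(V,E)$ have $n$ known vertices and at most $m$ unknown edges. We may ask

$$Q(S):\ \text{how many edges of } G \text{ lie inside } S?\qquad (S\subseteq V,\ |S|\le k).$$

The queries of one *round* are chosen together, using the answers of earlier rounds. Logarithms are in base 2.

Most earlier work places no limit on $|S|$. For queries that only detect an edge, Angluin and Chen [1] obtain $O(m\log n)$ queries, and Shih [16] obtains $(2\log n+9)m$. For counting queries, Grebinski and Kucherov learn a Hamiltonian cycle with $O(n)$ queries [10] and a graph of maximum degree $\Delta$ with $O(\Delta n)$ queries [11]. Choi and Kim [7] prove that $\Theta(m\log(n^2/m)/\log m)$ is optimal for general graphs and is attained in one round. Mazzawi [14] attains it adaptively in polynomial time, and Bshouty and Mazzawi [4] extend the one-round bound to hypergraphs.

Queries of bounded size are considered in [10] for Hamiltonian cycles and constant $k$, where the cost $n^2/k^2$ of testing every pair dominates. Learning a general graph in this model is the second problem at the end of [16]. The results above can be applied by cutting $V$ into blocks and treating each pair of blocks separately. For $m=n$ and $k=\sqrt n$, this gives $O(n\log n)$ queries, which gains nothing from counting.

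In this paper we solve the problem for all $n,m,k$. Theorem 3.2.4 gives the number of queries stated in the abstract. Theorem 3.2.5 shows that with a budget of order $T$, the optimal number of rounds is
$$\Theta\left(1+\frac{\log\rho}{\log(2+T/m)}\right),\qquad \rho=2+\frac{\log(n^2/m)}{\log(2+mk^2/n^2)}.$$
Thus adaptivity, which saves only a constant factor for unrestricted counting queries, can save a factor of $\log n$ here. We also find the leading constant when $n^2/k^2$ dominates, and we deduce the optimal bound for learning a partition with small queries.

# Chapter 2. Preliminaries

## 2.1. Notations

### 2.1.1. Notations of hypergraphs

We treat $d$-uniform hypergraphs for a fixed $d\ge1$. Graphs are the case $d=2$, and coin weighing is the case $d=1$. Implied constants depend only on $d$. We assume
$$\max\{2,d\}\le k\le n,\qquad 2\le m\le \tfrac12\tbinom nd,$$
and we put
$$\ell=\log\frac{n^d}{m},\quad u=\min\{k,m\},\quad I=\frac{m\ell}{\log u},\quad \lambda=m\Big(\frac kn\Big)^d,\quad \rho=2+\frac{\ell}{\log(2+\lambda)}.$$
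Note that $\ell=\log(k^d/\lambda)\ge1$ and $\log\big(\binom nd/m\big)=\Theta(\ell)$. Also,
$$\lambda<\sqrt k\quad\Longrightarrow\quad \log k\le2\ell\ \text{ and }\ m\le \frac{m\log k}{\log u}\le 2I. \tag{1}$$

Let $\kappa$ be the largest power of two not exceeding $k/d$. After adding isolated dummy vertices, divide $V$ into an ordered list of $N=\lceil n/\kappa\rceil=\Theta(n/k)$ *blocks* of size $\kappa$. Halve each block repeatedly. The resulting sets of size $\kappa/2^j$ are the *cells of depth $j$*.

Let $X_1,\dots,X_s$ be disjoint sets of size at most $\kappa$, where $s\le d$. The *box* $\langle X_1,\dots,X_s\rangle$ consists of the edges that lie in their union and meet every $X_i$. By inclusion–exclusion, the number of its edges inside a set $S$ is
$$\sum_{A\subseteq\{1,\dots,s\}}(-1)^{s-|A|}\,Q\Big(S\cap\bigcup_{i\in A}X_i\Big). \tag{2}$$
So any counting query about a box costs at most $2^d$ legal queries.

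The *type* of an edge at depth $j$ is the set of cells of depth $j$ that it meets. The edges of one type form a box.

### 2.1.2. Notations of coin weighing

We also use *coins* with unknown non-negative integer weights. A *weighing* of a set $S$ returns its total weight $w(S)$. Coins are arranged in blocks and cells as above.

## 2.2. Models

The four models in [10, 16] are obtained by choosing whether a query detects or counts edges, and whether its size is bounded. Ours is the *quantitative $k$-vertex model*.

A randomized algorithm must succeed with probability at least $2/3$ on every hypergraph with at most $m$ edges. Queries and rounds are counted in the worst case.

## 2.3. Lower bounds

The first bound consists of two standard observations.

**Theorem 2.3.1.** *Every randomized algorithm needs $\Omega((n/k)^d+I)$ queries. Every deterministic algorithm needs at least $\binom nd/\binom kd$ queries.*

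**Proof.** Suppose that $T$ queries suffice. The runs on the empty hypergraph and on a single edge $e$ agree until a query contains $e$. Hence the run on the empty hypergraph covers each $e$ with probability at least $1/3$, and with certainty if the algorithm is deterministic. A query covers at most $\binom kd$ sets $e$, and $\binom nd/\binom kd\ge(n/k)^d$. This gives the second claim and the first term.

A query has at most $u^d+1$ possible answers. For some choice of its random bits, the algorithm identifies two thirds of the hypergraphs with exactly $m$ edges. Therefore $(u^d+1)^T\ge\frac23\big(\binom nd/m\big)^m$, which gives $T=\Omega(I)$. □

To bound the rounds, we must allow for an algorithm that locates a few edges very quickly. We reveal such edges to it and charge them to a relative entropy. Fixing the coordinates that have become too predictable is also an idea in lifting theorems; see [9].

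**Theorem 2.3.2.** *Let $m\ge400$. If a randomized algorithm uses $T$ queries in $r$ rounds, then*
$$(2+800T/m)^r=\Omega(\rho).$$

**Proof.** Make each $d$-set an edge independently with probability $p=m/\big(10\binom nd\big)$. By the inequalities of Markov and Chebyshev, each of the events $|E|>m$ and $|E|<m/20$ has probability at most $0.1$. Stop the algorithm if it would exceed its limits, and fix its random bits so that it succeeds with probability at least $0.6$. Put
$$\alpha=2+800T/m,\qquad \beta_s=\alpha^s\big(4+\log(1+\lambda)\big),\qquad \theta_s=p\,2^{\beta_s}.$$

After round $s$, repeat the following as long as possible: take the first unrevealed $d$-set whose conditional probability of being an edge exceeds $\theta_s$, and reveal whether it is one. We always condition on the *history*, which consists of all answers and revelations so far. Thus at the start of round $s$, every unrevealed set is an edge with probability at most $\theta_{s-1}$.

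Let $\Phi$ be the relative entropy of the conditional law of the unrevealed edge indicators with respect to their original product law. Initially $\Phi=0$, and always $\Phi\ge0$.

*Effect of a round.* Given the history, the answers of round $s$ are functions of the unrevealed indicators. So the expected increase of $\Phi$ equals their joint entropy. Apart from a known summand, each answer is a non-negative integer with mean at most
$$\tbinom kd\theta_{s-1}\le\lambda2^{\beta_{s-1}}.$$
A non-negative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. Hence each query contributes at most $2\beta_{s-1}$.

*Effect of a revelation.* Suppose that the revealed set is an edge with probability $\pi>\theta_s$. By the chain rule, the expected decrease of $\Phi$ is
$$\pi\log\frac\pi p+(1-\pi)\log\frac{1-\pi}{1-p}\ \ge\ \pi(\beta_s-\log e)\ \ge\ \frac{\pi\beta_s}2.$$

Let $T_s$ be the expected number of queries in round $s$. Let $F_s$ be the expected number of edges revealed immediately after that round. Since $\Phi\ge0$,
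$$\frac{F_s\beta_s}2\le\sum_{i\le s}2T_i\beta_{i-1}.$$
Dividing by $\beta_s/2$ and summing over $s$, we obtain
$$\sum_sF_s\le\frac{4T}{\alpha-1}\le\frac m{200}.$$
So the probability that at least $m/20$ edges are revealed is at most $0.1$.

It follows that, with probability at least $0.4$, the output is correct and contains an unrevealed set. The first such set in the output is determined by the history, so it is an edge with conditional probability at most $\theta_r$. Hence $\theta_r\ge0.4$, and $\beta_r\ge\log(0.4/p)=\Omega(\ell)$. Together with $\alpha^r\ge1$, this gives $\alpha^r=\Omega(\rho)$. □

## 2.4. Two Algorithms

We use two known one-round algorithms, neither of which limits the size of a query. **Algorithm A** finds the weights of coins. Its bound is of the kind proved in [11], and we include the short argument.

**Lemma 2.4.1 (Algorithm A).** *Let $D,w\ge2$. The weights of $D$ coins of total weight at most $w$ can be found in one round with $O(w\log D/\log w)$ weighings.*

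**Proof.** If $w\ge D$, weigh the coins individually. Otherwise choose
$$q=\lceil4w\log(4wD)/\log(2w+1)\rceil$$
independent uniformly random subsets.

The difference of two possible weight vectors has $s\le2w$ non-zero entries, and there are at most $(2wD)^s$ such differences for each $s\ge1$. By Erdős's Littlewood–Offord inequality [8], such a difference sums to zero on a random subset with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$.

Since $s/\log(s+1)$ is increasing, $(s+1)^{-q/2}\le(4wD)^{-s}$. The probability that some difference is missed is therefore at most $\sum_{s=1}^{2w}2^{-s}<1$. Fix subsets that miss none. □

**Algorithm B** is due to Bshouty and Mazzawi [4], and to Choi and Kim [7] for graphs. It learns a $d$-uniform hypergraph with a known number $w\ge1$ of edges on at most $k$ vertices, deterministically and in one round, with $O(\varphi(w))$ counting queries, where
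$$\varphi(w)=\frac{w\log(2k^d/w)}{\log(2w)}.$$
The factors 2 cover the extreme values of $w$, which reduce to the published statement by adding dummy vertices and a dummy edge. By (2), Algorithm B applies to any box.

**Lemma 2.4.2.** *Let $1\le L\le k^d$. Suppose that $O(m/L)$ boxes have known numbers of edges, with sum at most $m$. Then Algorithm B learns all of them in one round with $O(m\psi)$ queries, where $\psi=\log(2k^d/L)/\log(2L)$.*

**Proof.** If $w\ge L$, then $\varphi(w)\le w\psi$. If $w=L/x$ with $x>1$, then
$$\log(2k^d/w)\le(1+\log x)\log(2k^d/L),\qquad \log(2L)\le(1+\log x)\log(2w).$$
So $\varphi(w)\le w(1+\log x)^2\psi=O(L\psi)$. Now sum over the non-empty boxes. □

# Chapter 3. Main Result

## 3.1. Algorithms

By Lemma 2.4.2, our task is to gather the edges into boxes that contain many edges each. Fixing $d-1$ blocks turns this into a problem about coins.

To see the idea, suppose that each block contains one coin of weight 1 and that all other coins have weight 0. Once these coins are located to depth $j$, a weighing has room for $2^{\Omega(j)}$ of their cells. Algorithm A then doubles the depth with $O(1)$ weighings per non-zero coin. There are about $\log\log k$ such stages, and performing them separately loses this factor.

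We therefore let all stages share the same weighings. An early stage has large sets with small weights, and a late stage has small sets with large weights. The small sets can be repeated in many weighings, in a pattern that leaves the small weights readable as remainders.

Decoding by remainders goes back to Lindström [12] and to Cantor and Mills [5]. Searches are run in parallel by related methods in [3, 10, 13]. What is new here is the nesting of different stages so that every weighing stays small.

Algorithms 1 and 2 have as parameters an integer $\gamma\ge2$ and depths $j_1<J\le\log\kappa$, where $j_1$ is a positive multiple of 8. Put
$$R=\left\lceil\frac{\log(J/j_1)}{\log\gamma}\right\rceil,\qquad j_i=\gamma^{i-1}j_1,\quad t_i=2^{j_i/8}\quad(1\le i\le R),\qquad j_{R+1}=J.$$
Then $j_i<j_{i+1}\le\gamma j_i$ for $i\le R$. Also $t_1\ge2$, and $t_{i+1}\ge t_i^2$ for $i<R$.

A *request of class $i$* is a set of at most $2\kappa/t_i^7$ coins whose weight is known to be less than $2t_i$. Let
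$$b_i=2\log(2t_i),\qquad \mathcal X=\{0,1\}^{b_1}\times\dots\times\{0,1\}^{b_R},\qquad P=|\mathcal X|/2.$$
Write $|x|$ for the number of ones in a binary word $x$. Let $H_b$ be the Hadamard matrix with entries $(-1)^{x\cdot x'}$ for $x,x'\in\{0,1\}^b$. Let $H^{(i)}$ act on $\mathbb Z^{\mathcal X}$ as $H_{b_i}$ on the $i$th factor and as the identity on the others.

**Algorithm 1. SUPERPOSE**

The input is a family of pairwise disjoint requests, at most $P$ of each class.

1. Assign the requests of class $i$ to distinct points $x\in\mathcal X$ with $|x_i|\ge b_i/2$. Let $q_i(x)$ be the unknown weight of the class-$i$ request at $x$, or 0 if there is none.
2. Form the expression $y=q_1+H^{(1)}\big(q_2+H^{(2)}(q_3+\cdots+H^{(R-1)}q_R)\big)$.
3. For each $x$, weigh the union of the requests with coefficient $+1$ in $y(x)$ and the union of those with coefficient $-1$. Subtract to obtain $y(x)$.
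4. **Output** $q_1,\dots,q_R$, decoded as in Lemma 3.2.2.

**Algorithm 2. REFINE**

The input is the list of weights of the cells of depth $j_1$, with total $M$.

1. In each of these cells of weight more than $2^J$, weigh all cells of depth $J$ individually.
2. Distribute the remaining cells among $R$ *cohorts*, always adding to the lightest cohort.
3. **for** $\tau=1,\dots,2R-1$ **do**
4. &emsp;**for** all $1\le i,c\le R$ with $i+c-1=\tau$, take cohort $c$ from depth $j_i$ to depth $j_{i+1}$ as follows, regarding each cell of depth $j_{i+1}$ as one coin:
5. &emsp;&emsp;Apply Algorithm A directly to each cell of depth $j_i$ with weight at least $t_i$.
6. &emsp;&emsp;Pack the other non-zero cells of depth $j_i$ into *bundles* of weight less than $2t_i$, all but at most one of weight at least $t_i$.
7. &emsp;&emsp;For each bundle, list the weighings of Algorithm A as requests of class $i$.
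8. &emsp;&emsp;Divide the bundles into groups of $P$, the last possibly smaller. For each group and each $s$, let the $s$th requests of its bundles form a *packet*.
9. &emsp;For all $s$ in parallel, apply SUPERPOSE to the $s$th packets of all classes.
10. **Output** the weights of the cells of depth $J$.

For a set $F$ of $d-1$ blocks, define a coin problem as follows. The coins are the vertices in the blocks that come after every block of $F$. The weight $w_F(v)$ is the number of edges consisting of $v$ and one vertex from each block of $F$. When $d=1$, the set $F$ is empty and every vertex is a coin.

If $|S|\le\kappa$, then $w_F(S)$ is the number of edges in the box $\langle S,F\rangle$. So a weighing costs $O(1)$ legal queries.

**Algorithm 3. HIDDEN_GRAPH($\gamma$)**

1. Count the edges of every type at depth 0.
2. **if** $\lambda\ge\sqrt k$ **then**
3. &emsp;Apply Algorithm B to the boxes of all types at depth 0.
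4. **else if** $m<N^{d-1/2}$ **then**
5. &emsp;$j\leftarrow0$, $h\leftarrow\lceil(\log N)/(4d)\rceil$
6. &emsp;**while** $j<\min\{\log(dm),\log\kappa\}$ **do**
7. &emsp;&emsp;Set $j\leftarrow\min\{j+h,\log\kappa\}$. Inside the cells of each non-empty type of the previous depth, count the edges of every type at depth $j$.
8. &emsp;If $j<\log\kappa$, apply Algorithm B to $\langle X\rangle$, where $X$ is the union of the cells of depth $j$ that meet an edge.
9. **else**
10. &emsp;$J\leftarrow\min\{\log\kappa,\lfloor(\log m)/(4d)\rfloor\}$, $j_1\leftarrow8\lceil\log(2+\lambda)/8\rceil$
11. &emsp;**for** every set $F$ of $d-1$ blocks, in parallel, using the weights $w_F$ **do**
12. &emsp;&emsp;In each block of non-zero weight, weigh all cells of depth $\min\{j_1,J\}$.
13. &emsp;&emsp;If $j_1<J$, call REFINE.
14. &emsp;&emsp;Merge the non-zero cells of depth $J$ into sets $X$ of $2^J$ cells, the last possibly smaller. Form the boxes $\langle X,F\rangle$.
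15. &emsp;Apply Algorithm B to these boxes and to the boxes of the depth-0 types with fewer than $d$ blocks.
16. **Output** the edges found.

## 3.2. Analysis

### 3.2.1. Query complexity

**Example.** Suppose that we learn $z_1+z_2=7$ and $z_1-z_2+q=2$, where $z_1,z_2$ are integers and $q\in\{0,1\}$. Parity gives $q=1$, and then $z_1=4$ and $z_2=3$. Two answers have supplied three weights, and the set of weight $q$ was used only once. The next lemma extends this observation.

**Lemma 3.2.1.** *Let $q,z$ be integer vectors indexed by $\{0,1\}^b$, with $0\le q(x)<2^{|x|}$ for every $x$. Then $y=q+H_bz$ determines $q$ and $z$.*

**Proof.** We have
$$H_1=\begin{pmatrix}1&0\\1&2\end{pmatrix}U,\qquad U=\begin{pmatrix}1&1\\0&-1\end{pmatrix}=U^{-1}.$$
Take tensor powers and put $z'=U^{\otimes b}z$, an integer vector. Then
$$y(x)=q(x)+\sum_{a\le x}2^{|a|}z'(a),$$
where $\le$ is the coordinatewise order. Process the words $x$ in order of increasing $|x|$. After subtracting the known terms, we have $q(x)+2^{|x|}z'(x)$, and division with remainder gives both unknowns. Finally $z=U^{\otimes b}z'$. □

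**Lemma 3.2.2.** *SUPERPOSE finds the weights of all its requests in one round, using $4P$ weighings of at most $\kappa$ coins each. Moreover, $P\le2^J$.*

**Proof.** At least half of the points satisfy $|x_i|\ge b_i/2$, so line 1 is possible. At these points $2^{|x_i|}\ge2t_i$. Thus $0\le q_i(x)<2^{|x_i|}$ for every $x$.

Put $y_{R+1}=0$ and $y_i=q_i+H^{(i)}y_{i+1}$, so that $y=y_1$. For each setting of the factors other than the $i$th, apply Lemma 3.2.1. This recovers $q_i$ and $y_{i+1}$ from $y_i$. Hence $y$ determines all the weights.

The vector $q_i$ enters $y$ through the matrix $H_{b_1}\otimes\dots\otimes H_{b_{i-1}}\otimes\mathrm{Id}$, whose entries are $0$ or $\pm1$. Since the requests are disjoint, line 3 computes $y$ correctly.

We have $2^{b_h}=4t_h^2\le t_h^4$ and $t_1\cdots t_{i-1}\le t_i$. So each row of this matrix has at most $t_i^4$ non-zero entries. The number of coins in a weighing is therefore at most
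$$\sum_i t_i^4\cdot\frac{2\kappa}{t_i^7}\le2\kappa\Big(\frac18+\frac1{8^2}+\cdots\Big)<\kappa.$$
The same estimates give $|\mathcal X|\le t_R^8\le2^J$. □

**Lemma 3.2.3.** *REFINE finds the weights of all cells of depth $J$ in at most $2R$ rounds, using $O(\gamma(M+4^J))$ weighings of at most $\kappa$ coins each.*

**Proof.** A bundle of class $i$ has fewer than $2t_i$ cells, each of size $\kappa/t_i^8$. Its subsets are therefore requests of class $i$. Requests in one packet come from different bundles. In one iteration, packets of different classes come from different cohorts. So every call of SUPERPOSE has a legal input. Each cohort passes through its $R$ stages in order, and each iteration takes one round. It remains to count the weighings.

*Line 1.* A cell uses fewer weighings than its weight, so the total is at most $M$.

*Line 5.* A cell of weight $w\ge t_i$ costs $O(wj_{i+1}/\log w)$. Share this cost equally among its $w$ units of weight.

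Fix one unit, and let $w_i$ be the weight of its cell at depth $j_i$. Let $h$ be the last stage at which it is charged. For $i\le h$ we have $\log w_i\ge\log w_h\ge j_h/8$. Its total charge is thus
$$O\Big(\sum_{i\le h}\frac{j_{i+1}}{j_h}\Big)=O(\gamma).$$
Line 5 costs $O(\gamma M)$ altogether.

*Line 9.* Every cohort has weight at most $W=M/R+2^J$. In one iteration, class $i$ therefore has $g_i\le W/t_i+1$ bundles. Lemma 2.4.1, with $w=2t_i$ and $D=2t_i2^{j_{i+1}}$, gives $p_i=O(\gamma t_i)$ requests per bundle. So class $i$ has at most $p_i\lceil g_i/P\rceil$ packets.

The number of calls of SUPERPOSE is the maximum number of packets in a class. One iteration thus costs at most
$$4P\max_i p_i\lceil g_i/P\rceil\le4\max_i p_i(g_i+P)=O\big(\gamma(W+t_RP)\big).$$
There are fewer than $2R\le2J$ iterations, and $t_RP\le2^{9J/8}$. Their total cost is $O(\gamma(M+J2^{9J/8}))=O(\gamma(M+4^J))$. □

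**Theorem 3.2.4.** *The optimal number of queries for learning a $d$-uniform hypergraph with $n$ vertices and at most $m$ edges in the quantitative $k$-vertex model is*
$$\Theta\left(\frac{n^d}{k^d}+\frac{m\log(n^d/m)}{\log\min\{k,m\}}\right),$$
*for both deterministic and randomized algorithms.*

**Proof.** The lower bound is Theorem 2.3.1. For the upper bound we analyze Algorithm 3. Line 1 costs $O(N^d)$, and there are three cases.

*Case 1: $\lambda\ge\sqrt k$.* There are $O(N^d)=O(m/\lambda)$ boxes, and they partition $E$. Apply Lemma 2.4.2 with $L=\lambda$. Since $k^d/\lambda=n^d/m$ and $\log(2\lambda)\ge\frac12\log u$, line 3 costs $O(I)$.

*Case 2: $\lambda<\sqrt k$ and $m<N^{d-1/2}$.* Here $N\ge2$ and $\log(dm)=O(h)$, so the loop runs $O(1)$ times. At each depth there are at most $m$ non-empty types. Each is refined with $O(2^{hd})=O(N^{1/4})$ queries. Thus line 7 costs $O(N^{d-1/4})$ in total.

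If the loop ends with $j=\log\kappa$, the cells are single vertices and the non-empty types are the edges. Otherwise $dm\le2^j\le\kappa$. At most $dm$ cells meet an edge, so $|X|\le\kappa$, and $\langle X\rangle$ contains every edge. By Lemma 2.4.2 with $L=m$, line 8 costs $O(I)$.

*Case 3: $\lambda<\sqrt k$ and $m\ge N^{d-1/2}$.* We have $N^{d-1}\le m^{1-1/(2d)}$. The choice of $J$ gives
$$N^{d-1}4^J\le m,\qquad J+1=\Omega(\log u). \tag{3}$$

Line 1 has supplied the weight of each block for each $F$. At most $\min\{m,N^d\}$ of these weights are non-zero. Since $2^{j_1}=O(2+\lambda)$, line 12 costs $O(m+\lambda N^d)=O(m)$.

An edge meeting $d$ blocks contributes to exactly one coin problem, and the other edges contribute to none. So the total weights $M_F$ sum to at most $m$. By Lemma 3.2.3 and (3), line 13 costs
$$\sum_F O\big(\gamma(M_F+4^J)\big)=O(\gamma m).$$

Each set $X$ in line 14 has at most $\kappa$ vertices. The boxes in line 15 partition $E$, and their numbers of edges are known. By (3), there are at most $m/2^J+O(N^{d-1})=O(m/2^J)$ of them. Lemma 2.4.2 with $L=2^J$, together with (1) and (3), bounds their cost by $O(m\log k/\log u)=O(I)$.

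The table collects these bounds.

| Line of Algorithm 3 | Number of queries | Number of rounds |
|---|---|---|
| 1 | $O(N^d)$ | 1 |
| 7 | $O(N^{d-1/4})$ | $O(1)$ |
| 12 | $O(m)$ | 1 |
| 13 | $O(\gamma m)$ | at most $2R$ |
| 3, 8 or 15 | $O(I)$ | 1 |

Lines 12 and 13 occur only in Case 3, where $m\le2I$ by (1). Taking $\gamma=2$ proves the theorem. □

**Remark.** Line 1 does not use $m$, and it reveals $|E|$. So the number of edges need not be given in advance.

### 3.2.2. Number of parallel rounds

**Theorem 3.2.5.** *Let $T\ge(n/k)^d+I$, and put*
$$r(T)=1+\frac{\log\rho}{\log(2+T/m)}.$$
*A deterministic algorithm learns the hidden hypergraph with $O(T)$ queries in $O(r(T))$ rounds. Every randomized algorithm with at most $T$ queries needs $\Omega(r(T))$ rounds.*

Multiplying $T$ by a constant changes $r(T)$ by at most a constant factor, so the two statements match.

**Proof.** Run Algorithm 3 with $\gamma=\lfloor2+T/m\rfloor$. Cases 1 and 2 take $O(T)$ queries and $O(1)$ rounds. In Case 3, (1) gives $\gamma m\le4I+T=O(T)$ and
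$$J/j_1\le\log k/\log(2+\lambda)\le2\rho.$$
Hence $R=O(r(T))$ whenever REFINE is called.

For the lower bound, at least one round is needed. If $m\ge400$, Theorem 2.3.2 gives $r\log(2+800T/m)\ge\log\rho-O(1)$, and the claim follows. If $m<400$, then $T/m\ge\ell/9$ and $\rho\le2+\ell$, so $r(T)=O(1)$. □

**Corollary 3.2.6.** *Let $k=\lceil\sqrt n\rceil$. The class of graphs with at most $n$ edges, which includes Hamiltonian cycles, matchings and trees, can be learned with $O(n)$ queries. For this class, $\Theta(\log\log n)$ rounds are necessary and sufficient to attain that bound. An algorithm with $r$ rounds needs $\Omega(n(\log n)^{1/r})$ queries.*

**Proof.** Here $I=\Theta(n)$, $\lambda=\Theta(1)$ and $\rho=\Theta(\log n)$. Apply Theorems 2.3.1, 2.3.2 and 3.2.5. □

### 3.2.3. The leading constant

When the first term dominates, learning the hypergraph costs asymptotically no more than checking that it is empty. We use Rödl's theorem [15]: for fixed $s\ge d$, an $N$-set has a family of $s$-subsets that covers every $d$-subset at most once and leaves only $o(N^d)$ of them uncovered.

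**Theorem 3.2.7.** *If $I=o((n/k)^d)$, then the optimal deterministic number of queries is $(1+o(1))\binom nd/\binom kd$.*

**Proof.** The lower bound is in Theorem 2.3.1. Since $I\ge1$, the hypothesis implies $n/k\to\infty$. Since $I\ge(n/k)^d\lambda/\log k$, it also implies that eventually $\lambda<\sqrt k$. Hence $m\le2I$.

Fix an integer $c\ge2d$. Redefine $\kappa$ as the largest power of two not exceeding $\max\{1,k/c\}$, and put $s=\lfloor k/\kappa\rfloor$. Then $d\le s<2c$. The analysis of Algorithm 3 remains valid, with constants depending on $c$. With $\gamma=2$, all lines after the first cost $o(N^d)$.

Carry out line 1 as follows. First count the types with fewer than $d$ blocks, using $O(N^{d-1})$ queries. Next take Rödl's family of $s$-sets of blocks and query the union of each member. Subtracting the known counts leaves the number of edges that meet $d$ of its blocks. This number is non-zero for at most $m$ members. Count individually the types inside those members and the uncovered types.

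The total number of queries is at most $\binom Nd/\binom sd+o(N^d)$. If $\kappa=1$, the first term equals $\binom nd/\binom kd$. Otherwise $s\ge c$, and it is at most
$$\Big(\frac N{s-d}\Big)^d\le\big(1+O(1/c)+o(1)\big)\Big(\frac nk\Big)^d.$$
Since $(n/k)^d\le\binom nd/\binom kd$ and $c$ is arbitrary, the theorem follows. □

For graphs with at most $n$ edges, this applies whenever $k=o(\sqrt n)$.

### 3.2.4. Learning a hidden partition

Suppose that $n$ items are divided into $c$ unknown classes, where $2\le c\le n/2$. A query names at most $k$ items and returns the number of classes that they meet. Chakrabarty and Liao [6] use $O(n)$ queries when the size is unrestricted. Black, Mazumdar and Saha [2] study bounded sizes up to logarithmic factors. Combining the merging method of [6] with Theorem 3.2.4 gives the exact order for adaptive algorithms.

**Corollary 3.2.8.** *The optimal deterministic number of queries for this problem is $\Theta(n+nc/k^2)$.*

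**Proof.** Divide the items into halves and learn each half recursively. In each half, keep one representative of every class. Equivalent representatives form a matching, and its number of edges inside $S$ is $|S|$ minus the answer to $S$. Learning this matching merges the two partitions.

Consider a merge involving $a$ items, $t\le\min\{a,2c\}$ representatives and $\mu$ matching edges. We use queries of size at most $\min\{k,t\}$, and we treat $t<4$ by asking all pairs. If $\mu\le\sqrt t$, the second term of Theorem 3.2.4 is $O(\sqrt t\log t)$. If $\sqrt t<\mu\le k$, it is $O(\mu)$. If $\mu>k$, it is $O(\mu+t^2/k^2)$, because
$$\mu\log(t^2/\mu)\le2\mu\log k+t^2/k^2.$$
So the merge costs $O(\mu+t^{2/3}+t^2/k^2)$.

The values of $\mu$ sum to $n-c$. The other terms contribute
$$O\Big(\sum_{a=2^i\le2n}\frac na\Big(a^{2/3}+\frac{\min\{a,2c\}^2}{k^2}\Big)\Big)=O\Big(n+\frac{nc}{k^2}\Big).$$

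Conversely, there are at least $c^{n-c}$ partitions and a query has at most $c$ possible answers, so $n-c$ queries are needed. Also, $\binom k2$ pair queries simulate one query, and learning the partition takes $\Omega(nc)$ pair queries [17]. □

# Concluding remarks

We have determined the order of the number of queries in the quantitative $k$-vertex model, and the order of the number of rounds for each budget. Algorithms A and B rest on existence proofs, so our theorems make no claim about running time. Three problems remain.

1. Find the leading constant when the second term of Theorem 3.2.4 is not negligible.
2. Find the order of the number of queries for each exact number of rounds.
3. Attain both bounds of Theorem 3.2.5 in polynomial time.
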